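\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\CAL}{\mathsf{Cal}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sib}{\operatorname{Sib}}
\title{High-Dimensional Online Calibration from Harmonic Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online calibration over a convex set $\cY\subseteq\R^d$, with error
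measured in a general norm. Fishelson and Mohri proved that
$\exp(O(\gamma/\eps))$ rounds suffice for average error $\eps$, where $\gamma$
measures the discrete Hilbert transform on $\cY$. We replace $\gamma$ by a
coefficient $\kappa\le4\gamma$ that counts only the part of the transform that
cannot be predicted from the past. For every set, norm, and horizon $T$, the
resulting guarantee is minimax optimal up to an absolute constant once
$O(\log^3T)$ copies of the problem are forecast jointly. For many copies, the
optimal number of rounds is $\exp((\kappa+o(1))/\eps)$ if forecasts may leave
$\cY$, and the exponent at most doubles if they may not.

We also identify the finite-horizon coefficient, up to a logarithmic factor,
with a classical martingale constant. At fixed accuracy, this gives a horizon
polynomial in $d$ for all norms with bounded type-$2$ constant, and for a set
on which the earlier algorithm needs $\exp(\Omega(d^{1/3}))$ rounds.

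Finally, we construct a norm ball on which \emph{every} forecaster needs
$\exp(\Omega(d^{1/3}))$ rounds at constant accuracy. Thus no algorithm has a
polynomial horizon for all norms.
\end{abstract}

\section{Introduction}

A forecaster who announces a $70\%$ chance of snow makes a claim that can only
be checked over a long run: about seven in ten of the days with that
announcement should be snowy. Forecasts that pass this check at every announced
value are \emph{calibrated}. Foster and Vohra~\cite{FV} showed that a randomizing
forecaster can pass it on any sequence of outcomes. The check also makes sense
for a vector forecast in a convex set $\cY\subseteq\R^d$. One averages the
outcomes that followed the forecast and measures the distance between the two
vectors in a chosen norm.

Algorithms that discretize $\cY$ take $(1/\eps)^{O(d)}$ rounds to reach average
error $\eps$. Peng~\cite{Peng} obtained a horizon polynomial in $d$, at fixed
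$\eps$, for the simplex. The TreeCal algorithm of Fishelson, Golowich, Mohri, and
Schneider~\cite{FGMS} takes $\exp(\widetilde O(\rho/\eps^2))$ rounds, where $\rho$
is the range of a strongly convex regularizer on $\cY$. Fishelson and
Mohri~\cite{FM} then proved the bound $\exp(O(\gamma/\eps))$ for every set and
norm. Their coefficient $\gamma$, recalled in Section~\ref{sec:harmonic}, is
$O(\log d)$ for the cube and the simplex, $O(1)$ for the Euclidean ball, and
$O(\sqrt d)$ for every unit ball.

The three standard cases have since been settled in sufficiently high
dimension. Zou~\cite{Zou} found the optimal horizon $d^{(2+o(1))/\eps}$ for the
simplex. Tang~\cite{Tang} found $d^{(1+o(1))/\eps}$ for the cube and
$\Theta(e^{\pi/\eps})$ for the Euclidean ball, as well as the order of the exponent
for $\ell_p$ balls. Two questions about the general theorem remain. Is $\gamma$
the right parameter? And does every norm admit a polynomial horizon? Fishelson
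and Mohri exhibit norms with $\gamma=\Omega(d^{1/3})$, but note that this yields
no lower bound for calibration itself.

\paragraph{Our results.}
Both questions have a negative answer. We give a stronger general guarantee and
prove that it is optimal in the high-dimensional regime.

\begin{theorem}[Main results, informal]\label{thm:informal}
Every set and norm have a coefficient $\kappa\le4\gamma$, defined in
\eqref{eq:kappa}, such that $8\exp(2\kappa/\eps)$ rounds suffice, and
$\exp((\kappa-o(1))/\eps)$ rounds are necessary for many copies of the problem.
At fixed accuracy, the finite-horizon form of this guarantee can be polynomial
in $d$ when the algorithm of \cite{FM} needs $\exp(\Omega(d^{1/3}))$ rounds. On
some other norm balls, every algorithm needs $\exp(\Omega(d^{1/3}))$ rounds.
\end{theorem}

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llcc}
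\toprule
Geometry & Bound & Earlier work & This paper\\
\midrule
Arbitrary & upper & $\exp(O(\gamma/\eps))$ \cite{FM} & $8\exp(\theta\kappa/\eps)$, $\theta\le2$\\
Arbitrary, many copies & lower & --- & $\exp((\kappa-o(1))/\eps)$\\
Unit ball, bounded type $2$ & upper & $\exp(O(\gamma/\eps))$ \cite{FM} & $(d/\eps)^{O(1/\eps^2)}$\\
Proposition~\ref{prop:separation} & upper & $\exp(d^{\Theta(1)})$ at fixed $\eps$ \cite{FGMS,FM} & $(d/\eps)^{O(1/\eps^2)}$\\
Hardest unit ball, $d\ge\eps^{-3}$ & lower & $d^{\Omega(1/\eps)}$ \cite{Tang} & $\exp(\Omega((d/\eps)^{1/3}))$\\
\bottomrule
\end{tabular}
\caption{Bounds on the number of rounds needed for average error $\eps$.}
\end{table}

\paragraph{Setting.}
A \emph{geometry} is a compact convex set $\cY$ with at least two points, together
with a norm $\|\cdot\|$. Write $\cL$ for the unit ball, $\cL^\circ$ for the dual
unit ball, and $D$ for the diameter of $\cY$. We move the center of mass of $\cY$
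to the origin and restrict to the span of $\cY$, which we call $\R^d$. Thus
$\|y\|\le D$ on $\cY$. Logarithms are natural.

In round $t=1,\ldots,T$, the forecaster announces a finitely supported
distribution $\mu_t$ on $\cY$, and then sees an outcome $y_t\in\cY$. Its error is
\[
 \CAL_T=\sum_p\Big\|\sum_{t=1}^T\mu_t(p)(y_t-p)\Big\|.
\]
It achieves \emph{$\eps$-calibration} if $\CAL_T\le\eps T$ on every outcome
sequence. Let $V_T(\cY)$ be the infimum of the achievable values of $\eps$. Our
upper bounds use deterministic rules for $\mu_t$. Our lower bounds hold in
expectation for a random sequence drawn before play, so they also apply to
randomized forecasters, including those that report one sampled forecast.

Fix a map $\Pi:\R^d\to\cY$ and a number $\theta\in[1,2]$ with
\begin{equation}\label{eq:theta}
 \|y-\Pi(z)\|\le\theta\|y-z\|\qquad(y\in\cY,\ z\in\R^d).
\end{equation}
A nearest-point map always works with $\theta=2$. One can take $\theta=1$ for a
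Euclidean norm (project), for the cube (clip each coordinate), and for the
simplex with the $\ell_1$ norm (normalize the positive part). If forecasts may
leave $\cY$, the map is unnecessary and all our results hold with $\theta=1$.

\paragraph{The algorithm.}
As in \cite{FM}, we store one forecast per round and replay it with weights that
decay harmonically with its age. There, the stored forecast is a harmonic
average of past outcomes. We instead store a minimax prediction of the average
outcome that the forecast will meet when it is replayed. This prediction need
not lie in the convex hull of the past outcomes, and
Proposition~\ref{prop:separation} shows that leaving the hull is essential.

\paragraph{A sharper geometric guarantee.}
Write $y_{<s}=(y_1,\ldots,y_{s-1})$, and define
\begin{equation}\label{eq:kappa}
 \kappa_T=\max_{m\le T}\ \sup_{y}\ \frac1m\sum_{s=1}^m\min_{z_s}\,
 \E\Big\|\sum_{t=s}^m\frac{y_t}{t-s+1}-z_s(y_{<s})\Big\|,
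 \qquad\kappa=\sup_T\kappa_T.
\end{equation}
Here $y$ ranges over finitely valued random sequences in $\cY$, and $z_s$ over
$\R^d$-valued functions.

\begin{theorem}[General guarantee]\label{thm:upper}
For every geometry and $T\ge2$, Algorithm~\ref{alg:main} satisfies
$\CAL_T/T\le2\theta\kappa_T/\log T$. It achieves $\eps$-calibration for every
\[
 T\ge8\exp(\theta\kappa/\eps).
\]
Moreover, $\kappa\le4\gamma$.
\end{theorem}

In a fixed dimension, discretization beats any bound exponential in $1/\eps$ as
$\eps\to0$. A matching lower bound must therefore let the dimension grow. For a
general geometry, we do this by forecasting $R$ copies jointly: the \emph{power}
$\cY^R$ carries the norm $\frac1R\sum_{i=1}^R\|v^i\|$. Taking powers changes none
of $D$, $\gamma$, and $\kappa_T$.

\begin{theorem}[Optimality for every geometry]\label{thm:optimal}
There is an absolute constant $C$ such that, for every geometry, $T\ge2$, and
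$R\ge C\log^3T$,
\[
 \frac{\kappa_T}{20\log T}\le V_T(\cY^R)\le\frac{4\kappa_T}{\log T}.
\]
If the geometry is fixed, $T\to\infty$, and $R/\log^3T\to\infty$, then
\[
 \frac{\kappa-o(1)}{\log T}\le V_T(\cY^R)\le\frac{\theta\kappa+o(1)}{\log T}.
\]
The lower bounds hold even if forecasts may leave $\cY^R$.
\end{theorem}

\paragraph{What does the coefficient measure?}
Let $\sigma_1,\sigma_2,\ldots$ be independent uniform signs, and put
\[
 \beta_n=\sup_M\E\Big\|\sum_{k=1}^n\sigma_k(M_k-M_{k-1})\Big\|.
\]
The supremum is over finitely valued martingales $M_0,\ldots,M_n$ in $\cY$,
independent of the signs. This is a version, for bounded martingales, of the
random unconditional constants studied by Garling~\cite{Garling} and
Geiss~\cite{Geiss}.

\begin{theorem}[Martingale characterization]\label{thm:martingale}
For every geometry and $n\ge1$:
\begin{enumerate}
\item[(a)] If $\beta_n\le\eps n/52$, then $\eps$-calibration is achievable for every
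$T\ge n(4nd)^{5n}$.
\item[(b)] $\beta_n/8\le\kappa_{2^n}\le C\beta_n\log(4nd)$ for an absolute constant $C$.
\end{enumerate}
\end{theorem}

Part (a) gives the polynomial horizons in the table. Our last theorem shows that
such horizons require some assumption on the norm.

\begin{theorem}[A hard norm]\label{thm:hard}
Let $d\ge1$, $0<\eps\le2^{-12}$, and
$n=\lfloor\frac1{64}\min\{(d/\eps)^{1/3},\sqrt d\}\rfloor$. There is a norm on
$\R^d$ whose unit ball $\cL$ satisfies $V_T(\cL)>\eps$ for every $T<2^n$.
\end{theorem}

Two limitations should be stated. Our forecaster comes from a minimax argument
and depends on the geometry; unlike that of \cite{FM}, it is not known to be
computationally efficient. Also, for the hardest norm at constant accuracy, a
gap remains between $\exp(\Omega(d^{1/3}))$ and $\exp(O(\sqrt d))$.

\paragraph{Related work.}
Fishelson and Mohri prove that harmonic weights nearly minimize their own upper
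bound within a class of matrices. We borrow their replay scheme and their use of
a log-uniform random time scale. Tang~\cite{Tang} uses the minimax theorem to show
that a variant of their algorithm is optimal among all forecasters on
high-dimensional Euclidean balls. Theorem~\ref{thm:optimal} gives optimality
among all forecasters for powers of an arbitrary geometry.

Our lower bounds use a fresh hidden test in each round. This idea is due to
Zou~\cite{Zou}, whose work we know through the account in \cite{Tang}. Testing a
forecast at its earliest uses, and averaging over independent copies, are ideas
from \cite{Tang}. Randomly labeled trees appear in \cite{Peng,Zou,Tang}. The new
ingredients here are the prediction objective, a Poisson clock that turns any
witness for it into a lower bound, the decoupling of separated time scales, and
the norm in Theorem~\ref{thm:hard}.

Predicting an average of future outcomes is also the subject of selective
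prediction~\cite{Drucker,QV}. There one window is chosen, whereas in
\eqref{eq:kappa} errors from different scales can cancel. Geiss~\cite{Geiss} showed
that the summation operator has random unconditional constant $\Theta(\sqrt n)$.
Proposition~\ref{prop:separation} combines that example with the known low-rank
approximation of triangular matrices (see \cite{KMR}).

\paragraph{Organization.}
Section~\ref{sec:matrices} bounds the error of any replay matrix.
Section~\ref{sec:harmonic} derives the upper bounds and the separation from
\cite{FM}. Section~\ref{sec:optimal} proves optimality and completes the
martingale characterization. Section~\ref{sec:hard} constructs the hard norm.

\section{A Prediction Objective for Replay Matrices}\label{sec:matrices}

For a real $T\times T$ matrix $Q$, define
\[
 U(Q)=\sup_y\sum_{s=1}^T\min_{z_s}\E\Big\|\sum_tQ_{ts}y_t-z_s(y_{<s})\Big\|,
 \qquad
 \Gamma(Q)=\max_{y\in\cY^T}\sum_{s=1}^T\Big\|\sum_tQ_{ts}y_t\Big\|.
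\]
In $U$, the sequence $y$ is random and finitely valued, as in \eqref{eq:kappa}. The
quantity $\Gamma$ is the objective of \cite{FM}. Let $r=\max_{y\in\cY}\|y\|\le D$.

\begin{lemma}\label{lem:basic}
The function $U$ is a seminorm, and $U(Q)\le\Gamma(Q)\le r\sum_{t,s}|Q_{ts}|$. Its
value is unchanged by altering entries with $t<s$, by appending zero rows and
columns, or by replacing $\cY$ with $\cY^R$.
\end{lemma}
\begin{proof}
For a fixed law of $y$, each summand is a distance to a linear subspace, and hence
a seminorm in $Q$. Taking $z_s=0$ gives the inequalities. Terms with $t<s$ can be
absorbed into $z_s$, and zero rows and columns contribute nothing. On $\cY^R$,
predicting each copy from its own past shows that $U$ does not increase.
Sequences with $R$ identical copies show that it does not decrease.
\end{proof}

A \emph{replay matrix} is a nonnegative lower triangular matrix whose rows sum to
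one. Its entry $Q_{ts}$ is the weight given in round $t$ to the forecast stored
just before round $s$.

\begin{theorem}\label{thm:replay}
For every replay matrix $Q$, there are functions $z_s:\cY^{s-1}\to\R^d$ such that
\begin{equation}\label{eq:predictors}
 \sum_s\Big\|\sum_tQ_{ts}y_t-z_s(y_{<s})\Big\|\le U(Q)
 \qquad\text{for all }y\in\cY^T.
\end{equation}
Let $m_s=\sum_tQ_{ts}$, and put $p_s=\Pi(z_s(y_{<s})/m_s)$ when $m_s>0$. Then the
forecaster $\mu_t=\sum_{s\le t}Q_{ts}\delta_{p_s}$ satisfies
$\CAL_T\le\theta U(Q)$ on every sequence.
\end{theorem}
\begin{proof}
Each sum $\sum_tQ_{ts}y_t$ has norm at most $DT$, so a prediction of norm above
$2DT$ is always worse than zero. Let $\mathcal P$ be the set of tuples
$z=(z_1,\ldots,z_T)$ of functions bounded in norm by $2DT$. It is convex, and it is
compact under pointwise convergence. The left side $f(z,y)$ of
\eqref{eq:predictors} is convex and continuous in $z$. For a finite set
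$F\subseteq\cY^T$, the minimax theorem~\cite{Sion} gives
\[
 \min_{z\in\mathcal P}\max_{y\in F}f(z,y)
 =\max_{\nu\in\Delta(F)}\min_{z\in\mathcal P}\E_{y\sim\nu}f(z,y)\le U(Q).
\]
Thus the closed sets $\{z:f(z,y)\le U(Q)\}$ have the finite intersection property.
A point common to all of them satisfies \eqref{eq:predictors}.

For $m_s>0$, the point $\nu_s=\sum_tQ_{ts}y_t/m_s$ lies in $\cY$. The triangle
inequality and \eqref{eq:theta} give
\[
 \CAL_T\le\sum_{s:m_s>0}m_s\|\nu_s-p_s\|
 \le\theta\sum_{s:m_s>0}\|m_s\nu_s-z_s(y_{<s})\|\le\theta U(Q).\qedhere
\]
\end{proof}

\section{Harmonic Replay and Geometric Rates}\label{sec:harmonic}

Let $J_T$ be the lower triangular matrix with entries $1/(t-s+1)$ for $t\ge s$,
so that $\kappa_T=\max_{m\le T}U(J_m)/m$. Its row sums are
$h_t=\sum_{j=1}^t1/j$. Normalizing the rows gives the main algorithm.

\begin{algorithm}[ht]
\caption{Prediction and harmonic replay}\label{alg:main}
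\begin{algorithmic}[1]
\State Set $Q_{ts}=(J_T)_{ts}/h_t$, and take $z_s,m_s$ from Theorem~\ref{thm:replay}.
\For{$t=1,\ldots,T$}
 \State Store $p_t=\Pi(z_t(y_{<t})/m_t)$.
 \State Announce $\mu_t=\sum_{s\le t}Q_{ts}\delta_{p_s}$ and observe $y_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

The coefficient of \cite{FM} is $\gamma=\sup_T\Gamma(K_T)/T$, where
$(K_T)_{ts}=1/(2(t-s)-1)$. They prove $\gamma\le\frac\pi2D\sqrt d$, so
Theorem~\ref{thm:upper} shows in particular that $\kappa$ is finite.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $c_m=1/h_m-1/h_{m+1}$ for $m<T$, and $c_T=1/h_T$. These numbers are positive,
and $\sum_{m\ge t}c_m=1/h_t$. After padding with zeros, $Q=\sum_mc_mJ_m$. Hence
\[
 U(Q)\le\kappa_T\sum_{m=1}^Tmc_m=\kappa_TS_T,
 \qquad\text{where }S_T=\sum_{t=1}^T\frac1{h_t}.
\]
Writing $h_T=h_t+\sum_{j=t+1}^T1/j$ gives
$h_TS_T=T+\sum_{j=2}^TS_{j-1}/j$. Since $S_{j-1}\le j$, we have $S_T\le2T/h_T$.
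Applying this bound to $S_{j-1}$ in the same identity gives
$h_TS_T\le T+2S_T$. Since $h_T\ge\log T$, Theorem~\ref{thm:replay} yields
\begin{equation}\label{eq:upper}
 \frac{\CAL_T}T\le\frac{2\theta\kappa_T}{\log T}\quad(T\ge2),
 \qquad
 \frac{\CAL_T}T\le\frac{\theta\kappa_T}{\log T-2}\quad(T\ge8).
\end{equation}
The second bound is at most $\eps$ when $T\ge8\exp(\theta\kappa/\eps)$.

To compare with $\gamma$, let $K'=-2K_T^{\mathsf T}$, which has entries
$1/(t-s+\frac12)$. Reversing time transposes $K_T$, so
$\Gamma(K')=2\Gamma(K_T)$. In each column, the entries of $K'-J_T$ with $t\ge s$
have absolute sum at most
$\sum_{j\ge1}\big(\frac1{j-1/2}-\frac1j\big)=2\log2<2$. Also
$r=\Gamma(K_1)\le\gamma$. Lemma~\ref{lem:basic} now gives
$U(J_T)\le2\gamma T+2rT\le4\gamma T$.
\end{proof}

\subsection{Decoupling Separated Time Scales}

We next bound $U$ in terms of $\beta_n$. Forecasts stored at many different times
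share the same distant future. We show that this future therefore cannot be
coordinated with the near future of most of them, so that widely separated
scales behave as if they were independent.

Fix $n$, and put $H=(4nd)^5$ and $T=H^n$. For $1\le k\le n+1$, divide the integers
into consecutive \emph{level-$k$ blocks} of length $\ell_k=H^{k-1}$, with a block
starting at $1$. Let $y_1,\ldots,y_T$ be a finitely valued random sequence in
$\cY$, extended by $y_t=0$ outside this range. For $k\le n$, let $A_k(s)$ be the
average outcome in the level-$k$ block immediately after the one containing $s$.
Let $P_k(s)$ be the average in the block immediately before it. Both lie in
$\cY$, and $P_k(s)$ is determined by $y_{<s}$.

Given $y_{<s}$, let $A'_k(s)$ have the conditional law of $A_k(s)$. Choose these $n$
variables to be conditionally independent of each other and of the remaining
outcomes. Write $\overline\E$ for expectation with $s$ also chosen uniformly from
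$\{1,\ldots,T\}$.

\begin{lemma}[Decoupling]\label{lem:decouple}
For all fixed signs $\sigma_k$ and all vectors $c_s$ determined by $y_{<s}$,
\[
 \bigg|\,\overline\E\Big\|\sum_k\sigma_kA_k(s)-c_s\Big\|
 -\overline\E\Big\|\sum_k\sigma_kA'_k(s)-c_s\Big\|\,\bigg|\le D.
\]
\end{lemma}
\begin{proof}
Replace $A_k$ by $A'_k$ in the order $k=n,\ldots,1$. For the step at level $k$,
define, for $z\in\cY$,
\[
 F_s(z)=\E'\Big\|\sum_{j<k}\sigma_jA_j(s)+\sigma_kz
                 +\sum_{j>k}\sigma_jA'_j(s)-c_s\Big\|,
\]
where $\E'$ integrates only the primed variables. Let
$\bar F_s(z)=\E[F_s(z)\mid y_{<s}]$ and $G_s=F_s-\bar F_s$. Conditional
independence, followed by equality of the conditional laws, gives
\[
 \E F_s(A'_k(s))=\E\bar F_s(A'_k(s))=\E\bar F_s(A_k(s)).
\]
The step therefore changes the expectation by $|\overline\E G_s(A_k(s))|$. This
is zero when $k=1$.

Let $k\ge2$. Split each level-$k$ block into arithmetic progressions with step
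$2\ell_{k-1}$, each having $H/2$ terms, and fix one such progression $I$. For each
$z$, the variable $G_s(z)$ has conditional mean zero given $y_{<s}$ and is
determined by $y_{<s+2\ell_{k-1}}$. Hence $(G_s(z))_{s\in I}$ is a martingale
difference sequence. Also $|G_s(z)|\le nD$, and $G_s$ is $2$-Lipschitz.

By the usual volume bound, $\cY$ has a $(D/H)$-net with at most $(3H)^d$ points. By
the Azuma--Hoeffding inequality, the average over $I$ at each net point is
subgaussian with variance proxy $2n^2D^2/H$. Taking the maximum over the net,
\[
 \E\sup_{z\in\cY}\Big|\frac1{|I|}\sum_{s\in I}G_s(z)\Big|
 \le2nD\sqrt{\frac{d\log(6H)}H}+\frac{2D}H\le\frac Dn.
\]
The last inequality uses $\log(6H)\le9nd$ and $H=1024n^5d^5$. The vector $A_k(s)$
is the same for all $s\in I$, so the supremum bounds the average of
$G_s(A_k(s))$ over $I$. Each of the $n$ steps thus costs at most $D/n$.
\end{proof}

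We use three elementary facts about $\beta_n$. A single step from the midpoint of
a diameter to its endpoints gives $\beta_n\ge D/2$. The triangle inequality gives
$\beta_{2n}\le2\beta_n$. By Jensen's inequality, deleting terms from a randomly
signed sum cannot increase its expected norm.

\begin{lemma}\label{lem:neighbors}
With independent uniform signs,
$\overline\E\|\sum_k\sigma_k(A_k(s)-P_k(s))\|\le8\beta_n+D/2$.
\end{lemma}
\begin{proof}
Fix the outcomes. Number the level-$k$ blocks within each level-$(k+1)$ block from
$1$ to $H$. Pair them in two ways: pairing $0$ is $\{1,2\},\{3,4\},\ldots$, and
pairing $1$ is $\{2,3\},\ldots,\{H,1\}$.

For $i\in\{0,1\}$, reveal the uniform index $s$ in $2n$ stages. For $k=n,\ldots,1$,
first reveal its pair of level-$k$ blocks under pairing $i$, and then its
level-$k$ block. The conditional expectations of $y_s$ form a martingale in $\cY$.
When the level-$k$ block is revealed, the increment $d_k^i$ is half the difference
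between that block's average and its partner's average. Consequently,
\[
 \E_{s,\sigma}\Big\|\sum_k\sigma_kd_k^i\Big\|\le\beta_{2n}\le2\beta_n.
\]
Unless the block is numbered $1$ or $H$, its two partners are its two neighbors.
In that case $A_k(s)-P_k(s)=\pm2(d_k^0-d_k^1)$, and the sign can be absorbed into
$\sigma_k$. The exceptional case has probability $2/H$ at each level, and there
the two sides differ by at most $2D$. The total is at most $8\beta_n+4nD/H$.
\end{proof}

\begin{proposition}\label{prop:scales}
For $T=(4nd)^{5n}$, some replay matrix $Q$ satisfies $U(Q)\le25\beta_nT/n$.
\end{proposition}
\begin{proof}
In column $s$, for each $k\le n$, put weight $1/(n\ell_k)$ on every round $t\le T$ of
the next level-$k$ block. The resulting matrix $Q^0$ satisfies
$\sum_tQ^0_{ts}y_t=\frac1n\sum_kA_k(s)$. Its rows sum to at most one, with equality
for $t>T/H$. Add the missing mass to the first column to obtain $Q$. By
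Lemma~\ref{lem:basic}, $U(Q)\le U(Q^0)+DT/H$.

Fix a law of $y$, and predict $A_k(s)$ by $a_k(s)=\E[A_k(s)\mid y_{<s}]$. Recall the
symmetrization inequality
$\E\|\sum_k(X_k-\E X_k)\|\le2\E\|\sum_k\sigma_kX_k\|$ for independent random
vectors. Apply it to $X_k=A'_k(s)-P_k(s)$, conditionally on $y_{<s}$, between two
uses of Lemma~\ref{lem:decouple}:
\begin{align*}
 \overline\E\Big\|\sum_k(A_k-a_k)\Big\|
 &\le D+\overline\E\Big\|\sum_k(A'_k-a_k)\Big\|
 \le D+2\,\overline\E\Big\|\sum_k\sigma_k(A'_k-P_k)\Big\|\\
 &\le3D+2\,\overline\E\Big\|\sum_k\sigma_k(A_k-P_k)\Big\|
 \le4D+16\beta_n\le24\beta_n.
\end{align*}
The fourth inequality is Lemma~\ref{lem:neighbors}. Thus
$U(Q^0)\le24\beta_nT/n$, while $D/H\le\beta_n/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:martingale}(a)]
Theorem~\ref{thm:replay} and Proposition~\ref{prop:scales} give average error at
most $50\beta_n/n$ over $H^n$ rounds. For $T\ge nH^n$, restart after every $H^n$
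rounds. Calibration error is subadditive over time intervals. The fewer than
$T/n$ leftover rounds add at most $D/n\le2\beta_n/n$ to the average error.
\end{proof}

\subsection{Polynomial Horizons}

A norm has \emph{type $p\in(1,2]$ with constant $\tau$} if
$\E\|\sum_k\sigma_kx_k\|\le\tau(\sum_k\|x_k\|^p)^{1/p}$ for all finite sequences of
vectors. Conditioning on the martingale then gives $\beta_n\le\tau Dn^{1/p}$.

\begin{corollary}
If the norm has type $p$ with constant $\tau$, then $\eps$-calibration is achievable
for every $T\ge n(4nd)^{5n}$, where $n=\lceil(52\tau D/\eps)^{p/(p-1)}\rceil$. This
horizon is polynomial in $d$ when $p,\tau,D,\eps$ are fixed.
\end{corollary}

Call a forecaster \emph{averaging} if, after the first round, it uses only convex
combinations of earlier outcomes. The algorithm of \cite{FM} is averaging for
every admissible choice of its weights.

\begin{proposition}[Exponential separation]\label{prop:separation}
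For $n\ge1$ and $0<\eps\le1/2$, there is a geometry of dimension
$d=O(n^3/\eps^2)$ and diameter at most $2$ with the following properties.
\begin{enumerate}
\item[(a)] $(d/\eps)^{O(1/\eps^2)}$ rounds suffice for $\eps$-calibration.
\item[(b)] On one fixed sequence, every averaging forecaster has $\CAL_T\ge T/4$
for all $2\le T\le2^n$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $N=2^n$ and $\delta=\eps/208$. Index coordinates by the dyadic subintervals of
$\{1,\ldots,N\}$. Let $u_t$ indicate the $n+1$ intervals containing $t$. Let $v_s$
indicate at most $n$ intervals that partition $\{s,\ldots,N\}$. Then
$\langle v_s,u_t\rangle=\mathbf1\{t\ge s\}$.

The Johnson--Lindenstrauss lemma~\cite{JL} maps these $2N$ vectors into dimension
$O(n/\xi^2)$, changing each inner product by at most $\xi$ times the product of
the Euclidean lengths. Take $\xi=\delta/(n+1)$, and let $y_t\in\R^N$ list the inner
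products of the image of $u_t$ with the images of all the $v_s$. The $y_t$ span a
space of dimension $O(n^3/\eps^2)$, and
\[
 |y_t(s)-\mathbf1\{t\ge s\}|\le\delta\qquad\text{for all }s,t.
\]
Let $\cY$ be their convex hull, with the $\ell_\infty$ norm.

(a) For $x_1,\ldots,x_m\in\cY$, we claim that
$\E\|\sum_k\sigma_kx_k\|_\infty\le2\sqrt m+\delta m$. By convexity, we may assume
that each $x_k$ is some $y_t$. Sort these vectors by decreasing $t$. Each coordinate
of the signed sum is then within $\delta m$ of a partial sum of the signs, and the
claim follows from Doob's $L^2$ maximal inequality. Applying it to $(M_k)$ and
$(M_{k-1})$ gives $\beta_m\le4\sqrt m+2\delta m$. This is at most $\eps m/52$ for
$m=\lceil(416/\eps)^2\rceil$, so Theorem~\ref{thm:martingale}(a) applies.

(b) Play $y_1,y_2,\ldots$ in order. For a forecast $p$ used after round $1$, let
$s\ge2$ be the first such round. Then $|p(s)|\le\delta$. Coordinate $s$ of $y_t-p$
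is at least $1-2\delta$ for $t\ge s$, and at least $-2\delta$ for $t=1$. Summing over
these forecasts gives $\CAL_T\ge(T-1)(1-2\delta)-2\delta\ge T/4$.
\end{proof}

By (b) and the theorem of \cite{FM}, this geometry has $\gamma=\Omega(n)$. The
TreeCal parameter $\rho$ is also $\Omega(n)$, because the dyadic averages of the
$y_t$ form a martingale with $n$ increments of norm at least $1/2-\delta$. Both
earlier guarantees are therefore at least $\exp(\Omega(d^{1/3}))$ at fixed $\eps$.

\section{Universal Optimality Among All Forecasters}\label{sec:optimal}

Theorem~\ref{thm:optimal} follows from a more flexible statement.

\begin{theorem}\label{thm:power}
Let $T\ge2$, $L\ge1$, $0<\delta\le1/12$, and $\Lambda=\log(TL/\delta^2)$. If
$R\ge144\Lambda^3/\delta^4$, then
\[
 V_T(\cY^R)\ge(1-6\delta)\kappa_L/\Lambda,
\]
even if forecasts may leave $\cY^R$.
\end{theorem}

\subsection{Fresh Tests}

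The first lemma is a form of the testing argument of Zou and
Tang~\cite{Zou,Tang}. We include a proof.

\begin{lemma}\label{lem:fresh}
Let $\cZ$ be convex. Let $y_1,\ldots,y_T\in\cZ$ and $b_1,\ldots,b_T\in\cL^\circ$ be
finitely valued random vectors, and let $\lambda\ge0$. Suppose that
\[
 \E\max_{s\le t}(\lambda-\langle b_s,y_t\rangle)_+\le\zeta,
 \qquad
 \E\big[\,|\langle b_s,z\rangle|\bigm|y_{<s}\big]\le\eta
 \quad\text{for all }s\text{ and }z\in\cZ.
\]
Then, for $0<\delta\le1$, every forecaster with forecasts in $\cZ$ satisfies
\[
 \E\,\CAL_T/T\ge(1-\delta)\lambda-\zeta-2\eta/\delta.
\]
\end{lemma}
\begin{proof}
Condition on any private randomness of the forecaster, and let $Z$ be the maximum
in the first hypothesis. Fix a forecast $p$ with total weight $W>0$. Let
$W_s=\sum_{t<s}\mu_t(p)$. Let $\nu_s(p)\in\cZ$ be its weighted average outcome
before round $s$, with $\nu_s(p)=p$ if $W_s=0$. Whenever $W_s\le\delta W$, testing
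with $b_s$ gives
\[
 \Big\|\sum_t\mu_t(p)(y_t-p)\Big\|
 \ge W\big((1-\delta)\lambda-Z-|\langle b_s,\nu_s(p)\rangle|
                              -|\langle b_s,p\rangle|\big).
\]
Average this inequality over $s$, with weight equal to the fraction of
$[0,\delta W]$ covered by $[W_s,W_{s+1}]$. That weight is at most
$\mu_s(p)/(\delta W)$. Summing over $p$ yields
\[
 \CAL_T\ge T\big((1-\delta)\lambda-Z\big)
 -\frac1\delta\sum_s\sum_p\mu_s(p)
   \big(|\langle b_s,\nu_s(p)\rangle|+|\langle b_s,p\rangle|\big).
\]
Both $\mu_s$ and $\nu_s$ are determined by $y_{<s}$, so the double sum has
expectation at most $2\eta T$.
\end{proof}

\subsection{Full Proof of Theorem~\ref{thm:optimal}}

\paragraph{Proof idea.}
A sequence that is hard to predict in \eqref{eq:kappa} gives tests whose
correlations with later outcomes have a large harmonic sum. Lemma~\ref{lem:fresh}
needs a positive correlation at \emph{every} lag. We obtain this by running the
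sequence on a Poisson clock with a log-uniform rate $u$. For integers $j,k\ge1$,
\[
 \int_0^\infty e^{-ku}\frac{(ku)^j}{j!}\,\frac{du}u=\frac1j.
\]
So, whatever the lag $k$, the clock advances by $j$ steps with harmonic weight.
Independent copies then make all the correlations concentrate.

\begin{lemma}[Poisson clock]\label{lem:clock}
Let $T,L,\delta,\Lambda$ be as in Theorem~\ref{thm:power}, and let
$\kappa'<\kappa_L$. There are finitely valued random vectors $y_t\in\cY$ and
$b_t\in\cL^\circ$ such that, for $1\le s\le t\le T$,
\[
 \E[b_s\mid y_{<s}]=0,\qquad
 \E\langle b_s,y_t\rangle\ge(\kappa'-2\delta D)/\Lambda.
\]
\end{lemma}
\begin{proof}
Choose $m\le L$ and a sequence $Y_1,\ldots,Y_m$ whose value in \eqref{eq:kappa} is at
least $\kappa'$. Put $X_s=\sum_{t=s}^mY_t/(t-s+1)$, and let $z_s$ be an optimal
predictor. For each value of $Y_{<s}$, the vector $z_s$ minimizes a finite weighted
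sum of norms, so zero lies in the weighted sum of their subdifferentials. Hence
there are $g_s\in\cL^\circ$, determined by $Y$, with
\[
 \E[g_s\mid Y_{<s}]=0,\qquad\E\langle g_s,X_s\rangle=\E\|X_s-z_s\|.
\]
Concatenate independent copies to obtain an infinite sequence $(Y_i,g_i)_{i\ge1}$.
It still satisfies $\E[g_i\mid Y_{<i}]=0$. For $j\ge0$, define
\[
 \phi(j)=\frac1m\sum_{i=1}^m\E\langle g_{i+1},Y_{i+j}\rangle.
\]
The summand is $m$-periodic in $i$. It vanishes if $j=0$ or if the two indices lie
in different copies. Therefore $|\phi|\le D$, $\phi$ is supported on
$\{1,\ldots,m\}$, and $\sum_{j=1}^m\phi(j)/j\ge\kappa'$.

Construct the clock independently of this sequence. Draw $u$ with density
$1/(\Lambda u)$ on $[\delta/T,L/\delta]$. Given $u$, let the increments
$N_t-N_{t-1}$ be independent Poisson variables with mean $u$. Let $N_0$ be
independent and uniform on $\{1,\ldots,m\}$. Set
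\[
 y_t=Y_{N_t},\qquad b_s=g_{N_{s-1}+1}.
\]
Given the clock, $y_{<s}$ depends only on the $Y_i$ with $i\le N_{s-1}$. This
proves $\E[b_s\mid y_{<s}]=0$.

The residue of $N_{s-1}$ modulo $m$ is uniform and independent of the increments,
so $\E\langle b_s,y_t\rangle=\E\phi(N_t-N_{s-1})$. Put $k=t-s+1\in[1,T]$, and let
$\xi_j$ be the $j$th arrival time of a unit-rate Poisson process. For $j\ge1$,
\[
 \Pr[N_t-N_{s-1}=j]
 =\frac1{j\Lambda}\int_{k\delta/T}^{kL/\delta}\frac{e^{-v}v^{j-1}}{(j-1)!}\,dv
 =\frac{1-e_j}{j\Lambda},
\]
where $0\le e_j\le\Pr[\xi_j<\delta]+\Pr[\xi_j>L/\delta]$. We have
$\sum_j\Pr[\xi_j<\delta]=\delta$, and Markov's inequality gives
$\Pr[\xi_j>L/\delta]\le j\delta/L$. Thus $\sum_{j\le m}e_j/j\le2\delta$, and
\[
 \E\langle b_s,y_t\rangle=\frac1\Lambda\sum_{j=1}^m\frac{(1-e_j)\phi(j)}j
 \ge\frac{\kappa'-2\delta D}\Lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
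A random endpoint of a diameter shows that $\kappa_L\ge\kappa_1\ge D/2$. Fix
$\kappa'\in(2\delta D,\kappa_L)$. Take $R$ independent copies $(y_t^i,b_t^i)$ from
Lemma~\ref{lem:clock}, and put
\[
 y_t=(y_t^1,\ldots,y_t^R),\qquad b_t=\tfrac1R(b_t^1,\ldots,b_t^R).
\]
Then $b_t$ lies in the dual unit ball of the power.

Let $\cZ$ be the set of vectors whose $R$ components all have norm at most $2D$. A
component of larger norm is farther from each point of $\cY$ than zero is.
Replacing such components by zero, and merging equal forecasts, cannot increase
the error. We may therefore assume that all forecasts lie in $\cZ$.

Given $y_{<s}$, the vectors $b_s^i$ are independent and centered. A variance
bound gives the second hypothesis of Lemma~\ref{lem:fresh} with
$\eta=2D/\sqrt R$. Each $\langle b_s,y_t\rangle$ with $s\le t$ is an average of $R$
independent variables in $[-D,D]$, with mean at least
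$\lambda=(\kappa'-2\delta D)/\Lambda$. There are fewer than $T^2$ such pairs, so
Hoeffding's lemma gives the first hypothesis with $\zeta=2D\sqrt{(\log T)/R}$.
Since $D\le2\kappa_L$,
\[
 \zeta+\frac{2\eta}\delta\le\frac{12\kappa_L\sqrt\Lambda}{\delta\sqrt R}
 \le\frac{\delta\kappa_L}\Lambda.
\]
Apply Lemma~\ref{lem:fresh} and let $\kappa'\uparrow\kappa_L$. The resulting lower
bound is at least
$((1-\delta)(1-4\delta)-\delta)\kappa_L/\Lambda\ge(1-6\delta)\kappa_L/\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
By Lemma~\ref{lem:basic}, the power has the same coefficients $\kappa_T$. Applying
$\Pi$ to each component preserves $\theta$. Both upper bounds thus follow from
\eqref{eq:upper}.

For the first lower bound, use Theorem~\ref{thm:power} with $L=T$ and
$\delta=1/12$, so that $\Lambda\le10\log T$. For the second, fix $L$ and $\delta$.
The condition on $R$ holds for all large $T$, giving
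$\liminf V_T(\cY^R)\log T\ge(1-6\delta)\kappa_L$. Now let $L\to\infty$ and
$\delta\to0$.
\end{proof}

\subsection{The Martingale Characterization}

\begin{proof}[Proof of Theorem~\ref{thm:martingale}(b)]
For the upper bound, take $T$ and $Q$ from Proposition~\ref{prop:scales}. Since
$U(Q)$ is unchanged on powers, Theorems~\ref{thm:replay} and~\ref{thm:optimal}
give $\kappa_T/(20\log T)\le50\beta_n/n$. The claim follows from
$\kappa_{2^n}\le\kappa_T$ and $\log T=5n\log(4nd)$.

For the lower bound, fix a martingale $M$. Label a binary tree of depth $n$ with
random histories of $M$, starting from a sample of $M_0$ at the root. At each
internal node, draw two independent one-step extensions of its history, called
\emph{candidates}. Each of the two children independently selects one candidate
by a fair coin. Let $y_1,\ldots,y_{2^n}$ be the final values at the leaves, from
left to right.

Fix a leaf $s$. The history along its path has the law of $M$. Let $d_k$ be its
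$k$th increment, and let $d'_k$ be the increment of the candidate that the path did
not select. Given the whole path history, each $d'_k$ has mean zero. Let $S$ be
the set of depths at which the path turns left.

Condition on the path history, the candidates along it, and all subtrees to its
left. This fixes $y_1,\ldots,y_s$. For $k\in S$, the value at the right sibling is
the midpoint of the two candidates plus $\sigma_k(d_k-d'_k)/2$, where the
$\sigma_k$ are independent uniform signs. Each leaf below that sibling has this
value as its conditional mean. If the sibling has $\ell$ leaves, they all satisfy
$t-s<2\ell$, so their total weight $w_k=\sum_t1/(t-s)$ is at least $1/2$.

For any predictor $z$ determined by $y_1,\ldots,y_s$, we obtain
\[
 \E\Big\|\sum_{t>s}\frac{y_t}{t-s}-z\Big\|
 \ge\E\Big\|\sum_{k\in S}\sigma_kw_k\frac{d_k-d'_k}2\Big\|
 \ge\frac14\,\E\Big\|\sum_{k\in S}\sigma_kd_k\Big\|.
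\]
The first inequality uses Jensen's inequality, and then $\E\|a+X\|\ge\E\|X\|$ for
symmetric $X$. The second averages out the $d'_k$. It also uses the contraction
principle: shrinking the scalar coefficients of a randomly signed sum cannot
increase its expected norm.

As $s$ ranges over the leaves, $S$ ranges over all subsets of $\{1,\ldots,n\}$.
Averaging over $S$ and applying Jensen's inequality gives
$U(J_{2^n})/2^n\ge\frac18\E\|\sum_{k=1}^n\sigma_kd_k\|$. Take the supremum over $M$.
\end{proof}

\section{A Norm Without a Polynomial Horizon}\label{sec:hard}

In the tree construction for the cube described in \cite{Tang}, a test combines
$n$ scales, but only one scale is guaranteed to detect a given outcome.
Normalizing the test then costs a factor of order $n$. We instead fix all the
labels in advance and make them long enough that accidental matches are
limited for \emph{every} test and outcome. The tests themselves then define the
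norm, and the normalization costs only a constant.

\paragraph{The labeled tree.}
Let $n\ge1$ and $B\ge128$ be integers, and put
\[
 q=B^2,\qquad w=\lceil7n/B\rceil,\qquad a=256n.
\]
In the complete $q$-ary tree of depth $n$, give each non-root node $u$ a word
$\omega(u)\in\{1,\ldots,a\}^w$. If $u$ has depth $k$, let $e(u)\in\R^{nwa}$ be the
indicator of the coordinates $(k,i,\omega_i(u))$ for $1\le i\le w$. For a leaf
$x$, let $y(x)$ be the sum of $e(u)$ over the non-root nodes on its path. This is a
$0/1$ vector.

Let $\Sib(x)$ be the set of the $n(q-1)$ siblings of the nodes on this path. A
\emph{comb along $x$} is a subset of $\Sib(x)$ with at most one node at each depth.
For a set of nodes $C$, write $e(C)=\sum_{u\in C}e(u)$.

\begin{lemma}\label{lem:labels}
The words can be chosen so that, for all leaves $x,x'$ and all combs $C$ along $x$,
\[
 \langle e(C),y(x')\rangle\le2Bw,\qquad
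 \langle e(\Sib(x)),y(x')\rangle\le\frac{(q-1)w}{16}.
\]
\end{lemma}
\begin{proof}
Choose all letters independently and uniformly. At most one node of $\Sib(x)$ lies
on the path to $x'$, and it contributes at most $w$ to either inner product.
Condition on the words along that path. Each letter of each other node of
$\Sib(x)$ then contributes an independent Bernoulli variable with mean $1/a$. We
use the bound $\Pr[X\ge k]\le(e\mu/k)^k$ for a binomial variable $X$ with mean at
most $\mu$.

For a comb, these accidental matches have mean at most $w/256$. They reach $Bw$
with probability at most $B^{-Bw}\le B^{-7n}$. There are at most $q^{3n}=B^{6n}$
triples $(x,x',C)$, so the total failure probability is at most $1/128$.

For $\Sib(x)$, the mean is at most $(q-1)w/256$. Put $k=(q-1)w/32$, which is at
least $nB/5$. The matches reach $k$ with probability at most $(e/8)^k\le e^{-nB/5}$.
A union bound over the $B^{4n}$ pairs $(x,x')$ gives failure probability at most
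$e^{-6}$, because $B/5-4\log B\ge6$.

Some labeling therefore avoids all these events. It satisfies the lemma, since
$w+Bw\le2Bw$ and $w+k\le(q-1)w/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We may assume $n\ge1$. Take $B=\lfloor1/(17\eps)\rfloor$, so that
$B\ge\max\{128,1/(18\eps)\}$. The choice of $n$ gives
\[
 nwa\le256n^2(1+126n\eps)\le d/16+d/8\le d.
\]
Fix words from Lemma~\ref{lem:labels}, and pad all vectors with zeros to lie in
$\R^d$. Define
\[
 \|v\|=\max\Big\{\|v\|_\infty,\ \max_C\frac{|\langle e(C),v\rangle|}{2Bw}\Big\},
\]
where $C$ ranges over all combs. Let $\cZ$ be the convex hull of the vectors
$y(x)$. The first bound of the lemma shows that $\cZ$ lies in the unit ball $\cL$.

Draw a random binary subtree: starting at the root, choose independently at each
selected internal node a uniform ordered pair of distinct children. List its
leaves in order as $x^0,\ldots,x^{2^n-1}$, and play $y_t=y(x^t)$ for
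$1\le t\le T<2^n$.

Let $C_s$ consist of the second children at those depths where the path to
$x^{s-1}$ takes the first child. This is a comb, so $b_s=e(C_s)/(2Bw)$ lies in
$\cL^\circ$. For $t\ge s$, the path to $x^t$ contains a node of $C_s$. Since all
entries are nonnegative,
\[
 \langle b_s,y_t\rangle\ge\lambda:=\frac1{2B}\qquad(s\le t).
\]
Given $x^0,\ldots,x^{s-1}$, each node of $C_s$ is uniform among the $q-1$ siblings at
its depth. Nonnegativity and the second bound of the lemma give, for every
$z\in\cZ$,
\[
 \E\big[\,|\langle b_s,z\rangle|\bigm|x^0,\ldots,x^{s-1}\big]
 \le\frac{\langle e(\Sib(x^{s-1})),z\rangle}{2Bw(q-1)}\le\frac\lambda{16}.
\]
The same bound then holds conditionally on $y_{<s}$. Lemma~\ref{lem:fresh}, with
$\zeta=0$ and $\delta=1/2$, shows that any forecaster with forecasts in $\cZ$ has
expected average error at least $\lambda/4$.

Finally, consider arbitrary forecasts in $\cL$. Every weighted average of the
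outcomes lies in $\cZ$, so moving each forecast to a nearest point of $\cZ$ at most
doubles the error. Hence $V_T(\cL)\ge\lambda/8=1/(16B)>\eps$.
\end{proof}

\end{document}
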